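\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\cls}{\mathtt{CLS}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\LN}{\operatorname{LN}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\oldlogic}{\ensuremath{\mathsf{FOC}[\mathord+;\mathsf{MOD}]}}
\newcommand{\logic}{\ensuremath{\mathsf{FOC}[\mathsf{exp};\mathsf{MOD}]}}

\title{An Exact Characterization of the Expressivity\\of Transformer Encoders}
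\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiang, Cholak and Pillay placed a counting logic between fixed-precision and arbitrary-precision transformer encoders, and asked for an exact characterization of the latter with rational weights. Exact characterizations have since been found for transformers that round their activations or that use hard or uniform attention. We give one for encoders with softmax attention, layer normalization as originally defined, and no rounding. They recognize exactly the languages definable in a first-order logic with counting, field operations, Euclidean norms, and exponentials of normalized quantities. We also prove that $L+1$ layers are strictly more expressive than $L$ layers for every $L$, whatever the width, number of heads and real weights, and we determine which regular languages these encoders recognize.
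\end{abstract}

\section{Introduction}

When a class of neural networks is equivalent to a logic, questions about what the networks can do become questions about definability. For transformers \citep{vaswani}, such equivalences are known under hard attention \citep{yca} and under several kinds of rounding \citep{ycc,li,ahvonen}. (Section~\ref{sec:related} reviews this work.)

Less is known when softmax attention is computed exactly. \citet{ccp} proved that the logic \oldlogic{} is an upper bound for fixed-precision encoders and a lower bound for exact ones. They set the goal of finding a logic equivalent to exact encoders with rational weights. \citet{salzer} raised the lower bound from linear to polynomial inequalities between symbol counts. They also showed that Boolean combinations of these inequalities, the \emph{semialgebraic} languages, are exactly what uniform or average-hard attention recognizes without positional encodings.

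\begin{figure}[t]
\centering\small
\[
\begin{array}{c}\text{fixed-precision}\\\text{encoders}\end{array}
\subseteq\ \oldlogic\ \subseteq
\begin{array}{c}\text{semialgebraic}\\\text{with }\mathsf{MOD}\end{array}
\overset{\text{\S\ref{sec:depth}}}{\subsetneq}\ \logic\
\overset{\text{Thms.~\ref{thm:upper},\,\ref{thm:lower}}}{=}
\begin{array}{c}\text{exact normalized}\\\text{encoders}\end{array}
\]
\caption{The main results in context. The first inclusion is due to \citet{ccp}. The rightmost class is a strict hierarchy by number of layers (Theorem~\ref{thm:depth}).}
\label{fig:overview}
\end{figure}

Here we extend \oldlogic{} to a logic \logic{} (\S\ref{sec:logic}) that is both an upper bound (\S\ref{sec:upper}) and a lower bound (\S\ref{sec:lower}) for the same networks. They are the encoders of \citet{ccp}, with the layer normalization of \citet{ba} and exact arithmetic. The equivalence holds for weights in any subfield of $\R$, in particular $\Q$ (Figure~\ref{fig:overview}). We then show that every additional layer adds languages, and that two layers already go beyond the semialgebraic languages (\S\ref{sec:depth}). Finally, we identify the regular languages that encoders recognize, and characterize real-weighted encoders without layer normalization (\S\ref{sec:discussion}).

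The harder half of the equivalence is the lower bound. A ReLU network cannot multiply, attention multiplies queries and keys only inside an exponential, and normalization rescales everything stored at a position. Approximation does not suffice, because a sentence can test whether two transcendental quantities are equal. We show that normalization itself yields exact multiplication, if one position computes while the others hold the intermediate results.

\section{Preliminaries}

Throughout, $\K$ is a subfield of $\R$ and $\Sigma$ is a finite alphabet. We write $\ind{\phi}$ for the truth value of $\phi$ in $\{0,1\}$, $\ev_i$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm, and $x^+$ for $\max(0,x)$. We use the convention $x/0=0$ and put
\[ \nu(v)=v/\|v\|. \]
Thus $\nu(0)=0$, and on scalars $\nu$ is the sign function. Kronecker products satisfy $\nu(v)\otimes\nu(v')=\nu(v\otimes v')$. A \emph{ReLU network} is a composition of coordinatewise maps $x\mapsto x^+$ and affine maps with coefficients in $\K$.

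For a string $w=w_1\cdots w_n$, let $w_0=\cls$ and $n'=n+1$. Given a modulus $m$, the \emph{type} of position $p\ge1$ is $\tau(p)=(w_p,\,p\bmod m)$, and $\tau(0)=\cls$. Let $T$ be the set of all possible types and $T_+=T\setminus\{\cls\}$. We write $n_\tau$ for the number of positions of type $\tau$, so $n_\cls=1$.

\section{Transformers}

We use the model of \citet{ccp}, including the layer normalization defined in their appendix.

\subsection{Input and hidden layers}

The input at position $p\in\{0,\dots,n\}$ is $A_p=\mathrm{WE}(w_p)+\mathrm{PE}(p)\in\R^d$. Here $\mathrm{WE}$ is a word embedding, and $\mathrm{PE}(p)$ lists the pairs $(\sin2\pi\xi_ip,\cos2\pi\xi_ip)$ for some $\xi_1,\dots,\xi_{d/2}\in\Q$. We call a common denominator of the $\xi_i$ a \emph{period}.

An attention head, with any key width, computes
\[
\mathrm{SA}(A)_q=\frac{\sum_{p=0}^n e^{s_{qp}}\,W^{(V)}A_p}{\sum_{p=0}^n e^{s_{qp}}},
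\qquad s_{qp}=\frac{W^{(Q)}A_q\cdot W^{(K)}A_p}{\sqrt d}.
\]
A feed-forward network (FFN) computes $\mathrm{FF}(v)=W^{(2)}(W^{(1)}v+b^{(1)})^++b^{(2)}$. A layer maps $A$ to $A''$, where
\[
A'_q=\LN^{(1)}\Bigl(A_q+\sum_h\mathrm{SA}^{(h)}(A)_q\Bigr),\qquad
A''_q=\LN^{(2)}\bigl(A'_q+\mathrm{FF}(A'_q)\bigr).
\]

\subsection{Layer normalization and classifiers}

If the coordinates of $v$ have mean $\bar v$ and variance $\operatorname{Var}(v)$, then
\[ \LN(v)_i=\gamma_i\frac{v_i-\bar v}{\sqrt{\operatorname{Var}(v)+\epsilon}}+\beta_i. \]
We distinguish three \emph{kinds} of network.
\begin{itemize}
\item \emph{Normalized} networks have $\epsilon=0$, as in \citet{ba}. By our convention a constant vector is sent to $\beta$, which is also where every $\epsilon>0$ sends it.
\item \emph{Smoothed} networks have a rational $\epsilon>0$.
\item \emph{Unnormalized} networks have the identity in place of $\LN$.
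\end{itemize}

\begin{definition}
An \emph{encoder} is an input layer followed by $L$ hidden layers. A \emph{classifier} applies an affine function to the encoder's output at position $0$, and accepts if the result, the \emph{logit}, is nonnegative. It is \emph{over $\K$} if all embeddings, weights, biases and normalization parameters lie in $\K$.
\end{definition}

All arithmetic is exact, and no margin is required of the logit.

\section{First-Order Logic with Counting and Exponentials}
\label{sec:logic}

\subsection{Examples}

The terms $t_{\mathtt a}=\#p.Q_{\mathtt a}(p)$ and $t_{\mathtt b}=\#p.Q_{\mathtt b}(p)$ count the $\mathtt a$'s and $\mathtt b$'s in a string.
\begin{enumerate}
\item $t_{\mathtt a}\cdot t_{\mathtt a}=t_{\mathtt b}$ says that the second count is the square of the first.
\item $\exists x.\,(x^4+t_{\mathtt a}x+t_{\mathtt b}=0)$ says that a polynomial determined by the string has a real root.
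\item $t_{\mathtt b}<t_{\mathtt a}\cdot\exp(t_{\mathtt a}/\|t_{\mathtt a},t_{\mathtt b}\|)$ uses an exponential. The syntax requires its argument to be normalized, so $\exp(t_{\mathtt a})$ is not a term.
\end{enumerate}

\subsection{Definition}

Position variables $p,\dots$ range over $\{1,\dots,n\}$, and count variables $x,\dots$ range over $\R$.

\begin{definition}
The terms and formulas of \logic{} over $\K$ are
\begin{align*}
t&::=c\mid\cos2\pi\xi\mid\#p.\psi\mid t_1+t_2\mid t_1\cdot t_2\mid t_1/t_2\mid\|t_1,t_2\|\mid\exp\bigl(c\,t_1/\|t_1,t_2\|\bigr)\\
\phi&::=Q_a(p)\mid\mathsf{MOD}^r_m(p)\mid P(x_1,\dots,x_k,t_1,\dots,t_l)>0\mid\neg\phi\mid\phi_1\land\phi_2\mid\exists x.\phi\mid\exists^{=x}p.\phi
\end{align*}
where $c\in\K$, $\xi\in\Q$, $P$ is a polynomial over $\Q$, and $\psi$ is a formula with no free count variables.
\end{definition}

The formula $Q_a(p)$ means $w_p=a$, and $\mathsf{MOD}^r_m(p)$ means $p\equiv r\pmod m$. The term $\#p.\psi$ is the number of positions satisfying $\psi$, and $\|t_1,t_2\|=\sqrt{t_1^2+t_2^2}$. The formula $\exists^{=x}p.\phi$ says that exactly $x$ positions satisfy $\phi$. Other connectives and comparisons are abbreviations.

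The logic \oldlogic{} is the fragment in which every $P$ is linear and applied to variables only. (Its count variables range over $\Q$. This makes no difference, since the same linear quantifier elimination is valid over $\Q$ and $\R$.)

\subsection{Normal form}

Each $n_\tau$ is a term. A term is \emph{basic with modulus $m$} if its only counting subterms are the $n_\tau$ for modulus $m$, and $m\xi$ is an integer for each of its constants $\cos2\pi\xi$.

\begin{theorem}\label{thm:normal}
For every sentence $\phi$ there is a basic term, with some modulus $m\ge2$, whose value is $1$ on the strings satisfying $\phi$ and $-1$ on all others.
\end{theorem}
\begin{proof}See Appendix~\ref{app:normal}.\end{proof}

\section{From Transformers to \logic}
\label{sec:upper}

\begin{theorem}\label{thm:upper}
Every language recognized by a normalized or smoothed classifier over $\K$ is definable in \logic{} over $\K$.
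\end{theorem}

\begin{proof}
We identify closed terms with the functions on $\Sigma^*$ that they define. The point to check is that attention needs only the exponentials that the syntax allows.

Let $\B$ be the $\K$-linear span of the coordinates of all $\nu(v)$, where $v$ is a vector of closed terms. Such a coordinate is $v_i/\|v_i,t\|$, where the term $t$ is the norm of the other coordinates. Hence both $g$ and $e^g$ are given by terms for every $g\in\B$. Since $\nu(v)\otimes\nu(v')=\nu(v\otimes v')$, the space $\B$ is closed under products. It contains $1=\nu(1)$. It contains $1/\sqrt d$, a coordinate of $\nu(1,\dots,1)$, and hence $\sqrt d$. It also contains $\cos2\pi\xi$ and $\sin2\pi\xi=\cos2\pi(\xi-\frac14)$, which form a unit vector.

Let $m$ be a period. We show that initially and after each sublayer there are vectors $A_\tau\in\B^d$, for $\tau\in T$, such that position $p$ holds $A_{\tau(p)}$. This is true of the input layer. If it is true before an attention sublayer, then the score $s_{\sigma\tau}$ from type $\sigma$ to type $\tau$ lies in $\B$. The output of a head at type $\sigma$ is
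\begin{equation}\label{eq:types}
\frac{\sum_{\tau\in T}n_\tau e^{s_{\sigma\tau}}W^{(V)}A_\tau}{\sum_{\tau\in T}n_\tau e^{s_{\sigma\tau}}},
\end{equation}
which is therefore a vector of terms. FFNs map terms to terms, because $t^+=(t+\|t,0\|)/2$. So the input $v$ of each normalization is a vector of terms. Write $d\epsilon=\|q\|^2$ for a rational vector $q$. Then
\begin{equation}\label{eq:ln}
\LN(v)_i=\gamma_i\sqrt d\;\nu(v_1-\bar v,\dots,v_d-\bar v,q)_i+\beta_i\in\B.
\end{equation}
Thus the logit is a term $t$, and $t\ge0$ defines the language.
\end{proof}

\section{From \logic{} to Transformers}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Every language definable in \logic{} over $\K$ is recognized by a normalized classifier over $\K$ with one head per layer.
\end{theorem}

Fix the term and modulus $m$ given by Theorem~\ref{thm:normal}. We first describe some operations that encoders can perform (\S\ref{sec:programs}). With them we normalize a chosen vector while preserving earlier results (\S\ref{sec:memory}). We then derive arithmetic from normalization (\S\ref{sec:arith}) and read off the answer (\S\ref{sec:output}).

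\subsection{Programs and configurations}
\label{sec:programs}

A \emph{program} maintains a vector $X_p\in\R^D$ at each position. Here $D$ is a sufficiently large perfect square, and unused coordinates are zero. Initially
\[ X_p=\nu\bigl(\sin\tfrac{2\pi p}m,\cos\tfrac{2\pi p}m,\ev_{w_p}\bigr). \]
The program executes a fixed sequence of instructions, each at all positions simultaneously:
\[
\text{(F)}\quad X_q\gets\nu(\Phi(X_q)),\qquad\qquad
\text{(A)}\quad X_q\gets\nu\Bigl(X_q+\frac{\sum_pe^{F(X_q,X_p)}VX_p}{\sum_pe^{F(X_q,X_p)}}\Bigr).
\]
Here $\Phi$ is a ReLU network of any depth, $F$ is a bilinear form over $\K$, and $V$ is a matrix over $\K$. Let $\rep(X)=(X,-X,X,-X)$.

\begin{lemma}\label{lem:program}
For every program there is a normalized one-head encoder over $\K$ that, on every $w\in\Sigma^*$, outputs the final value of $\rep(X_p)$ at each position $p$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:program}.\end{proof}

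Until \S\ref{sec:output}, all functions of strings have domain $\Sigma^+$.

\begin{definition}
A \emph{configuration} is a family $(v_\tau)_{\tau\in T}$ of functions $\Sigma^+\to\R^k$ such that $\|v_\tau\|=1$ for $\tau\in T_+$ and $\|v_\cls\|\in\{0,1\}$. It is \emph{reachable} if some program ends with $X_p=\ev_{\tau(p)}\otimes v_{\tau(p)}(w)$ for all $w\in\Sigma^+$ and all $p$.
\end{definition}

A position thus records its type by the block in which it keeps its data, so the type contributes nothing to the norm.

\begin{lemma}\label{lem:moves}
The configuration with $v_{(a,r)}=(\sin\frac{2\pi r}m,\cos\frac{2\pi r}m)$ and $v_\cls=(0,1)$ is reachable. If $(v_\tau)$ is reachable, so is the result of either of the following moves.
\begin{itemize}
\item \emph{Local move:} $v_\tau\gets\nu(\Phi_\tau(v_\tau))$, for ReLU networks $\Phi_\tau$ with a common output dimension such that $\Phi_\tau(v_\tau)$ is never zero when $\tau\in T_+$.
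\item \emph{Attention move:} $v_\sigma\gets\nu(v_\sigma,a_\sigma)$ where, for bilinear forms $F_\tau$ and matrices $V_\tau$ over $\K$,
\[ a_\sigma=\frac{\sum_\tau n_\tau e^{F_\tau(v_\sigma,v_\tau)}V_\tau v_\tau}{\sum_\tau n_\tau e^{F_\tau(v_\sigma,v_\tau)}}. \]
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:moves}.\end{proof}

An attention move with all $F_\tau=0$, followed by a local move that discards the old $v_\sigma$, gives every type the vector $\nu(\sum_\tau n_\tau V_\tau v_\tau)$, provided this is never zero. We call this \emph{pooling}.

\subsection{Memories}
\label{sec:memory}

A \emph{memory} is a function $M$ such that the configuration with $v_\tau=M$ for all $\tau$ is reachable. In particular $\|M\|=1$. A memory \emph{stores} the functions $\ell(M)$, where $\ell$ is a linear form over $\K$.

\begin{lemma}\label{lem:append}
Let $M$ and $y$ be vector-valued functions. If $M$ and $\nu(M,y)$ are memories, then some memory stores all coordinates of $M$ and of $\nu(y)$.
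\end{lemma}

\begin{proof}
Start from $\nu(M,y)$. A local move by projections gives $v_\cls=(0,\nu(y))$ and $v_\tau=(M,0)$ for $\tau\in T_+$. A second local move adds a coordinate, giving $v_\cls=(0,u)$ and $v_\tau=(M,0)$ with
\[ u=\bigl(\nu(y),\,(1-\|\nu(y)\|_1)^+\bigr). \]
This is a unit vector whether or not $y=0$.

Pooling with all $V_\tau=I$ gives the memory $\nu(nM,u)$. To remove the unwanted factor $n$, pool again with the roles exchanged: let $V_\cls(v,v')=(3v,0)$, and $V_\tau(v,v')=(0,4v')$ for $\tau\in T_+$. The result is
\[ \nu(3nM,\,4nu)=\bigl(\tfrac35M,\tfrac45u\bigr).\qedhere \]
\end{proof}

\begin{definition}
Let $\A$ be the smallest $\K$-vector space of functions $\Sigma^+\to\R$ that contains $1$, $\sin\frac{2\pi}m$ and $\cos\frac{2\pi}m$ and obeys these rules:
\begin{itemize}
\item[(N)] If $y\in\A^k$, then the coordinates of $\nu(y)$ are in $\A$.
\item[(E)] If $g\in\A$, then the coordinates of $\nu\bigl(e^g,(n_\tau)_{\tau\in T_+}\bigr)$ are in $\A$.
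\end{itemize}
\end{definition}

\begin{lemma}\label{lem:store}
Every element of $\A$ is stored by some memory.
\end{lemma}

\begin{proof}
Pool the first configuration of Lemma~\ref{lem:moves}, with $V_\tau=I$ for types of residue $1$ and $V_\tau=0$ otherwise. Since position $1$ exists, this gives the memory $(\sin\frac{2\pi}m,\cos\frac{2\pi}m)$. After the local move with $\Phi_\tau(v)=(3,4v)$, all three initial constants are stored.

An element of $\A$ is obtained by finitely many linear combinations and applications of the rules. We carry these out in order, keeping all earlier results. Linear combinations need no work. Let $M$ be the current memory.

For (N), the vector $y$ is linear in $M$, so a local move reaches $\nu(M,y)$. Apply Lemma~\ref{lem:append}.

For (E), write $g=\ell(M)$ and $1=\ell_1(M)$. Make an attention move with $F_\cls(v,v')=\ell(v)\ell_1(v')$, all other $F_\tau=0$, and $V_\tau v=\ell_1(v)\ev_\tau$. It reaches $\nu(M,y)$ with $y=(e^g,(n_\tau)_{\tau\in T_+})/(e^g+n)$. Apply Lemma~\ref{lem:append} again.
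\end{proof}

\subsection{Arithmetic from normalization}
\label{sec:arith}

\begin{lemma}\label{lem:ring}
$\A$ is closed under multiplication.
\end{lemma}

\begin{proof}
Call $u\in\A^k$ a \emph{direction} if $\|u(w)\|\in\{0,1\}$ for every $w$. By its definition, $\A$ is spanned by coordinates of directions. Let $S$ be the set of functions $h$ with $h\A\subseteq\A$. This is a $\K$-algebra.

Let $g\in\A$. For any direction $u$, the first $k$ coordinates of $\nu(u,g)$ are $u/\sqrt{1+g^2}$, including where $u=0$. So $(1+g^2)^{-1/2}\in S$. Applying this to $g\pm1$ and squaring, we find that $S$ contains
\[ h_\pm=\frac1{1+(g\pm1)^2}. \]
Now $h_--h_+=4g\,h_+h_-$. Thus $h_g=h_+h_-$ is a positive function such that both $h_g$ and $gh_g$ lie in $S$.

Let $u,u'$ be directions, and put $h=\prod_jh_{u'_j}$. Then $hu'_j\in S$ for every $j$, so the coordinates of $h\cdot(u\otimes u')$ are in $\A$. As $h>0$ and $\|u\otimes u'\|\in\{0,1\}$, normalizing this vector gives $u\otimes u'$. By (N), every $u_iu'_j$ is in $\A$, and the lemma follows by bilinearity.
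\end{proof}

\begin{lemma}\label{lem:fraction}
On $\Sigma^+$, every basic term with modulus $m$ equals $f/g$ for some $f,g\in\A$ with $g>0$.
\end{lemma}

\begin{proof}
We use induction on the term, and Lemma~\ref{lem:ring} throughout. The constant $\cos2\pi\xi$ is an integer polynomial in $\cos\frac{2\pi}m$. The count $n_\tau$ is $u_\tau/u_\cls$, where $u=\nu(e^0,(n_\tau)_{\tau\in T_+})$. Sums and products are immediate. The reciprocal of $f/g$, including where $f=0$, is
\[ \frac{fg}{f^2+1-\nu(f)^2}. \]
For the last two cases, write $(t_1,t_2)=y/g$ with $y\in\A^2$ and a common positive denominator $g\in\A$. Then $\|t_1,t_2\|=(y\cdot\nu(y))/g$. The exponent $h=c\,t_1/\|t_1,t_2\|$ equals $c\,\nu(y)_1$, so it lies in $\A$ itself. With $u=\nu(e^h,(n_\tau)_{\tau\in T_+})$ from (E),
\[ e^h=\Bigl(\sum_{\tau\in T_+}n_\tau\Bigr)\cdot\frac{u_\cls}{\sum_{\tau\in T_+}u_\tau}, \]
and the denominator is positive because $n\ge1$.
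\end{proof}

\subsection{Output layer}
\label{sec:output}

By Theorem~\ref{thm:normal} and Lemmas~\ref{lem:store} and~\ref{lem:fraction}, some memory $M$ stores a function $\ell(M)$ that is positive on the nonempty strings of the language and negative on the other nonempty strings.

Extend its program by instruction (A) with $F=0$ and $V=-I$. On a nonempty string, the $\cls$ block of $X_0$ becomes a positive multiple of $(1-1/n')M$. On the empty string $X_0$ becomes zero, whatever it was before. Next use (F) to apply $\ell$ to the $\cls$ block. Now $X_0$ is the scalar $1$ on nonempty strings in the language, $-1$ on other nonempty strings, and $0$ on the empty string. Apply Lemma~\ref{lem:program}, and take the logit to be $X_0+\frac12$ if the empty string is in the language and $X_0-\frac12$ otherwise. This proves Theorem~\ref{thm:lower}. \qed

\medskip
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the languages of normalized classifiers over $\K$ are closed under Boolean operations, need only one head per layer, and include all languages of smoothed classifiers over $\K$.

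\section{A Depth Hierarchy}
\label{sec:depth}

\begin{theorem}\label{thm:depth}
For every $L\ge1$ and each of the three kinds of network, there is a language $\Lambda_{L+1}\subseteq\{\mathtt a,\mathtt b,\mathtt c\}^*$ with the following properties.
\begin{enumerate}
\item It is recognized by a classifier of that kind over $\Q$ with $L+1$ layers, width $16$, two heads, and a constant positional encoding.
\item It is not recognized by any classifier over $\R$ with at most $L$ layers, of any kind, width, number of heads or period.
\end{enumerate}
\end{theorem}

\subsection{The separating languages}

Define functions of $x\in[0,1]$ by $z_0=0$, $\mu_0=1$, and
\begin{equation}\label{eq:z}
s_k=\frac{z_k}{\mu_k},\qquad z_{k+1}=z_k+\frac{xe^{s_k}}{xe^{s_k}+1-x}.
\end{equation}
In the unnormalized case $\mu_{k+1}=1$. Otherwise $\mu_{k+1}=(1+4\epsilon)(1+z_{k+1}^2)+16\epsilon^2\mu_k$. These functions are analytic, $z_1=x$, and $z_k(0)=0$. For a string $w$, let $x$ and $y$ be its numbers of $\mathtt a$'s and $\mathtt b$'s divided by $n'$, and put
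\[ \Lambda_{L+1}=\{w\mid y\le z_{L+1}(x)\}. \]

\begin{proof}[Proof of Theorem~\ref{thm:depth}(1)]
Activations have the form $\rep(X_p)$ with $X_p\in\R^4$. Take all frequencies to be zero, and choose the embedding so that initially $X_p=(\ev_{w_p},0)$, treating $\cls$ as $\mathtt c$. All FFNs are zero. Each layer has a head with score $X_{q,4}X_{p,1}$ and value $\rep(0,0,0,X_{p,1})$. Any normalizations have $\gamma=\frac12$ and $\beta=0$, so they map $X$ to $X/\sqrt{\|X\|^2+4\epsilon}$.

We claim that $X_p=(\ev_{w_p},z_k)/\sqrt{\mu_k}$ after $k$ layers. Given this, the next scores are $s_k\ind{w_p=\mathtt a}$, so attention and the residual connection produce $(\ev_{w_p},z_{k+1})/\sqrt{\mu_k}$. A normalization replaces the quantity $\mu$ under the root by $1+z_{k+1}^2+4\epsilon\mu$, and doing so twice gives $\mu_{k+1}$.

In layer $L+1$, add a uniform head with value $\rep(0,0,0,-X_{p,2})$. The final $X_{0,4}$ is then a positive multiple of $z_{L+1}(x)-y$, and serves as the logit.
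\end{proof}

\subsection{Nesting of exponentials}

To handle all three kinds at once, we relax the syntax of terms.

\begin{definition}
An \emph{expression} is built from real constants and the counts $n_\tau$, for some modulus, using $+$, $\cdot$, $/$, $\|\cdot,\cdot\|$ and $\exp$, where every argument of $\exp$ must be bounded on $\Sigma^*$. Its \emph{height} is the nesting depth of $\exp$.
\end{definition}

\begin{lemma}\label{lem:height}
For $L\ge1$, the logit of a classifier of any kind with at most $L$ layers is an expression of height at most $L-1$.
\end{lemma}

\begin{proof}
Express the activations type by type, using \eqref{eq:types}, \eqref{eq:ln} and $t^+=(t+\|t,0\|)/2$. They are bounded, since \eqref{eq:types} is a convex combination, FFNs are continuous, and $\LN$ is bounded. Hence the scores are bounded. In the first layer, the scores and their exponentials are real constants. Each later layer adds at most one to the height.
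\end{proof}

The second part of Theorem~\ref{thm:depth} therefore follows from the next statement.

\begin{proposition}\label{prop:height}
There is no expression $t$ of height at most $L-1$ with $\Lambda_{L+1}=\{w\mid t(w)\ge0\}$.
\end{proposition}

The proof, in Appendix~\ref{app:depth}, expands $t$ in powers of $1/n'$. The leading coefficient would have to vanish along the curve $y=z_{L+1}(x)$, and a transcendence theorem of \citet{ax} rules this out.

Every semialgebraic language, even with real coefficients and modular predicates, has the form $\{w\mid t(w)\ge0\}$ with $t$ of height $0$, by \eqref{eq:indicator} below. So the two-layer language $\Lambda_2$ is not semialgebraic.

\section{Related Work}
\label{sec:related}

\subsection{Upper and lower bounds}

\citet{ms23} place log-precision transformers in first-order logic with majority quantifiers. \citet{chiang25} obtains uniform $\mathsf{TC}^0$ for polynomial precision and for approximation with exponentially small error. Lower bounds by temporal logics with counting are given by \citet{barcelo} for average-hard attention and by \citet{yc} for masked softmax attention.

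\citet{dooley} study real-valued transformers through their VC dimension. Among other things, they show that one transformer can compute every symmetric Boolean function if its positional encoding is chosen freely for each function and length. Limitations like those in \S\ref{sec:regular} therefore depend on the class of encodings.

\subsection{Exact characterizations}

The closest result is that of \citet{salzer}. We borrow from them the description of activations as functions of symbol counts and, in Appendix~\ref{app:unnorm}, multiplication by gating and averaging. Their characterization is exact for uniform and average-hard attention, and a lower bound for softmax attention. The language $\Lambda_2$ shows that this bound is not tight: no average-hard attention encoder without positional encodings recognizes it.

\citet{yca} characterize masked unique-hard attention by the star-free languages. The softmax characterizations of \citet{ycc}, \citet{li} and \citet{ahvonen} cover masking, which ours does not, but all of them round activations to a finite set.

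Our construction uses three known devices. Pairing coordinates with their negations comes from \citet{cc}, and cancelling residual connections from \citet{ccp}. Removing an unknown scale by normalization is the idea of the layer-norm hash of \citet{ms24}.

\subsection{Depth}

Strict depth hierarchies are known for unique-hard attention \citep{yca} and for masked transformers that round outside attention \citep{ycc}. \citet{chen} prove depth--size tradeoffs for decoders by communication arguments, which count bits of precision. \citet{ksw} separate one layer from two using $\mathsf{PARITY}$. Theorem~\ref{thm:depth} separates all consecutive depths with no bound on precision. It concerns exact recognition, and says nothing about approximation.

\section{Discussion}
\label{sec:discussion}

\subsection{Relationship with regular languages}
\label{sec:regular}

Although exact encoders go well beyond \oldlogic, they gain no regular languages.

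\begin{theorem}\label{thm:regular}
For a regular language $\Lambda$, the following are equivalent.
\begin{enumerate}
\item $\Lambda$ is recognized by a classifier over $\R$ of one of the three kinds.
\item For some modulus $m$, $\Lambda$ is a Boolean combination of conditions $n_\tau\ge k$ and $n\equiv r\pmod m$.
\item $\Lambda$ is definable in \oldlogic.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:regular}.\end{proof}

In particular, none of these classifiers recognizes $\mathsf{PARITY}$. Unlike the softmax result of \citet{hahn}, this needs neither a margin nor Lipschitz continuity, although it does need periodic encodings.

\subsection{Transformer variants}

Unnormalized classifiers also have an exact description, which stays closer to the architecture. For a modulus $m$, let $\mathcal G_m$ be the smallest $\K$-algebra of functions $\Sigma^*\to\R$ that contains the constants and is closed under $g\mapsto g^+$ and under the operations
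\[ \pi_\tau\bigl((g_\sigma)_{\sigma\in T}\bigr)=\frac{n_\tau e^{g_\tau}}{\sum_{\sigma\in T}n_\sigma e^{g_\sigma}}\qquad(\tau\in T). \]

\begin{theorem}\label{thm:unnorm}
Let $\K$ be $\R$ or the field of real algebraic numbers. A language is recognized by an unnormalized classifier over $\K$ if and only if it is $\{w\mid g(w)\ge0\}$ for some $m$ and some $g\in\mathcal G_m$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:unnorm}.\end{proof}

\subsection{Next steps}

For smoothed networks we have an upper bound and a depth hierarchy, but no exact characterization. The proof of Theorem~\ref{thm:lower} uses both the scale invariance of $\nu$ and its value at zero. Causal masking and irrational frequencies also remain open, since with either of them the positions no longer fall into finitely many types. Finally, our translation into transformers spends several layers on each arithmetic operation. It would be useful to find a measure on sentences that matches the number of layers exactly.

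\appendix

\section{Proof of Theorem~\ref{thm:normal}}
\label{app:normal}

Let $m\ge2$ be a common multiple of all moduli and all denominators of numbers $\xi$ in the sentence. Call a formula \emph{simple} if it is a Boolean combination of polynomial inequalities in count variables and basic terms. If a simple formula $\psi$ has no count variables, then $\ind\psi$ is a basic term, because
\begin{equation}\label{eq:indicator}
\ind{t>0}=\frac{t+\|t,0\|}{2t},\qquad\ind{\neg\psi}=1-\ind\psi,\qquad\ind{\psi\land\psi'}=\ind\psi\,\ind{\psi'}.
\end{equation}

We prove the following by simultaneous induction. Once types are fixed for the free position variables, each subterm equals a basic term, and each subformula is equivalent to a simple formula with no new free count variables.

The predicates $Q_a$ and $\mathsf{MOD}$ become constants. Arithmetic operations, inequalities and connectives are immediate. For $\exists x.\psi$, replace the basic terms in $\psi$ by fresh variables, eliminate the quantifier over the ordered field $\R$ \citep{tarski}, and substitute the terms back.

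For the two counting constructs, let $\psi_\tau$ be the simple formula for $\psi$ when $p$ has type $\tau$. Then $\#p.\psi=\sum_{\tau\in T_+}n_\tau\ind{\psi_\tau}$, and $\exists^{=x}p.\psi$ is equivalent to
\[ \bigvee_{S\subseteq T_+}\Bigl(x=\sum_{\tau\in S}n_\tau\ \land\bigwedge_{\tau\in S}\psi_\tau\ \land\bigwedge_{\tau\in T_+\setminus S}\neg\psi_\tau\Bigr). \]
This completes the induction. For the sentence $\phi$, the required term is $2\,\ind\phi-1$. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:program}}
\label{app:program}

Take $d=4D$, so that $\sqrt d$ and $\sqrt D$ are integers. The vector $\rep(X)$ has mean $0$ and variance $\|X\|^2/D$. With $\gamma=1/\sqrt D$ and $\beta=0$ we therefore have $\LN(\rep(X))=\rep(\nu(X))$, including when $X=0$. A sublayer can be switched off by setting its weights to zero. Since $x=x^+-(-x)^+$, an FFN can also cancel its residual connection and compute any linear map.

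\paragraph{Initial state.} Take $\xi_1=1/m$ and all other frequencies zero. Choose the embedding so that the input is $(y_p,0,\dots,0)$, where $y_p=(\sin\frac{2\pi p}m,\cos\frac{2\pi p}m,\ev_{w_p})$. This vector is not constant. Switch off the first attention sublayer. After the first normalization, subtracting the last coordinate from the others recovers $\lambda y_p$ for some $\lambda>0$. The FFN replaces the activation by $\rep(\lambda y_p)$, and the second normalization gives $\rep(\nu(y_p))$.

\paragraph{Instruction (A).} Use one layer with its FFN off. Any bilinear form over $\K$ is an attention score, because $\sqrt d$ is rational. The second normalization has no effect, because $\nu\circ\nu=\nu$.

\paragraph{Instruction (F).} A layer with attention off performs (F) whenever $\Phi$ has at most one hidden layer. For general $\Phi$, first perform $X\gets\nu(X,1)$. Then apply the layers of $\Phi$ one at a time, carrying the extra coordinate along and replacing each bias $b$ by $b$ times that coordinate. Drop the extra coordinate at the end. These maps commute with multiplication by positive scalars, so the intervening normalizations change only the overall scale. The result is $\nu(\Phi(X))$. \qed

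\subsection{Proof of Lemma~\ref{lem:moves}}
\label{app:moves}

We use the standard gate: for an integer $C$, $f\in\{0,1\}$ and $|z|\le C$,
\begin{equation}\label{eq:gate}
fz=(z-C(1-f))^+-(-z-C(1-f))^+.
\end{equation}
Suppose that some ReLU network computes $\ev_{\tau(p)}$ from $X_p$. ReLU networks are bounded on the unit ball. So for any ReLU networks $\Psi_\tau$, the gate lets one instruction (F) perform
\begin{equation}\label{eq:switch}
X_p\gets\ev_{\tau(p)}\otimes\nu(\Psi_{\tau(p)}(X_p)).
\end{equation}

\paragraph{First configuration.} The initial $X_p$ depends only on $\tau(p)$, and distinct types give distinct points. Choose a rational $\eta>0$ such that these points are more than $3\eta$ apart in the $\ell_1$ norm, and a rational point $q_\tau$ within $\eta$ of each. Then
\begin{equation}\label{eq:bump}
\ind{\tau(p)=\tau}=\min\bigl(1,(2-\|X_p-q_\tau\|_1/\eta)^+\bigr),
\end{equation}
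which is a ReLU network. Apply \eqref{eq:switch} with $\Psi_\tau$ the projection onto the first two coordinates.

\paragraph{Local move.} For $\tau\in T_+$, the indicator of type $\tau$ is the minimum of $1$ and the $\ell_1$ norm of block $\tau$. The indicator of $\cls$ is $1$ minus the sum of the others. The sum of all blocks is $v_{\tau(p)}$. Apply \eqref{eq:switch} with $\Psi_\tau$ equal to $\Phi_\tau$ of that sum.

\paragraph{Attention move.} The score $F_\tau(v_\sigma,v_\tau)$ is a bilinear function of $\ev_\sigma\otimes v_\sigma$ and $\ev_\tau\otimes v_\tau$, and $V_\tau v_\tau$ is a linear function of the latter. So instruction (A), writing into unused coordinates, gives a position of type $\sigma$ the vector $\nu(\ev_\sigma\otimes v_\sigma,a_\sigma)$.

Since $a_\sigma$ is a convex combination of the $V_\tau v_\tau$, its norm is at most some integer $C$ independent of $w$. For $\sigma\in T_+$, block $\sigma$ thus has norm at least $1/(1+C)$. For every $\sigma$, the blocks of the other types are zero. After multiplying by $1+C$, we can compute the type indicators as for a local move. Finally, $\nu(v_\sigma,a_\sigma)$ is a linear function of the state, so \eqref{eq:switch} applies. \qed

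\section{Proof of Proposition~\ref{prop:height}}
\label{app:depth}

The real-analytic functions on a connected open set form an integral domain. Algebraicity and algebraic independence over a subring refer to its field of fractions. We use the following case of Theorem~3 of \citet{ax}.

\begin{theorem}[Ax]\label{thm:ax}
Let $f_1,\dots,f_r$, with $r\ge1$, be real-analytic functions on an open interval that are linearly independent over $\Q$ modulo constants. Then $\R(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\R$.
\end{theorem}

\subsection{The boundary curve}

Two facts follow from \eqref{eq:z}, for $k\ge1$.
\begin{itemize}
\item[(Z1)] $s_k\in\R(z_1,\dots,z_k)$, and $z_k$ is algebraic over $\R(z_1,\dots,z_{k-1},s_k)$. Indeed, $s_k\mu_k-z_k=0$ is a polynomial equation in $z_k$ whose linear coefficient is $-1$.
\item[(Z2)] $\R(z_1,\dots,z_{k+1})=\R(x,e^{s_1},\dots,e^{s_k})$. Indeed, $z_{i+1}-z_i$ is an invertible fractional linear function of $e^{s_i}$ over $\R(x)$.
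\end{itemize}

It follows by induction that $z_1,z_2,\dots$ are algebraically independent over $\R$ on every interval. The function $z_1=x$ is transcendental. If $z_1,\dots,z_k$ are independent, then so are $s_1,\dots,s_k$ by (Z1). Theorem~\ref{thm:ax} and (Z2) then show that $\R(z_1,\dots,z_{k+1})$ has transcendence degree $k+1$.

Let $\Gamma$ be the graph of $z_{L+1}$ and $\Delta=\{(x,y)\mid x>0,\ y>0,\ x+y<1\}$. A \emph{box} is a nonempty open rectangle $U=I\times J\subseteq\Delta$ with $z_{L+1}(I)\subseteq J$. Boxes exist, because $z_{L+1}(x)$ is positive for $x>0$ and tends to $0$ with $x$. Every point of $\Gamma\cap\Delta$ lies in arbitrarily small boxes.

For a box $U$, define rings $E_0\subseteq E_1\subseteq\cdots$ of analytic functions on $U$. The ring $E_0$ consists of those algebraic over $\R[x,y]$. The ring $E_{k+1}$ consists of those algebraic over the ring generated by $E_k$ and $\{e^g\mid g\in E_k\}$. Restriction to a smaller box preserves membership in $E_k$. Regarded as functions on $U$, both $z_i$ and $s_i$ lie in $E_{i-1}$.

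\begin{lemma}\label{lem:generic}
No nonzero element of $E_{L-1}$ vanishes on all of $\Gamma\cap U$.
\end{lemma}

\begin{proof}
Let $\rho$ be the restriction homomorphism $(\rho f)(x)=f(x,z_{L+1}(x))$. We use this observation:
\begin{itemize}
\item[($*$)] If $\rho$ is injective on a ring $R$, and $f\ne0$ is algebraic over $R$, then $\rho f$ is nonzero and algebraic over $\rho R$.
\end{itemize}
To see it, take a polynomial equation for $f$ over $R$ with nonzero constant coefficient, and apply $\rho$.

We prove for $0\le k\le L-1$ that
\begin{itemize}
\item[($H_k$)] $\rho$ is injective on $E_k$, and $z_{k+2},\dots,z_L$ are algebraically independent over $\rho E_k$.
\end{itemize}
The list is empty when $k=L-1$. Since $\rho x=z_1$ and $\rho y=z_{L+1}$, statement ($H_0$) follows from ($*$) and the independence of the $z_i$.

Assume ($H_k$), with $k\le L-2$. Choose sets $\emptyset=Y_{-1}\subseteq Y_0\subseteq\dots\subseteq Y_k$ such that $Y_j$ is a $\Q$-basis of $E_j$ modulo constants. Put
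\[ R_j=\R[x,y,e^g:g\in Y_j]\subseteq E_{j+1}. \]
The exponential of an element of $E_j$ is a constant times a product of rational powers of functions $e^g$ with $g\in Y_j$. So, by induction on $j$, the ring $E_{j+1}$ is algebraic over $R_j$.

Call a finite set $G\subseteq Y_k$ \emph{closed} if its $\Q$-span contains $s_1,\dots,s_{k+1}$ modulo constants, and every $g\in G$ is algebraic over $\R[x,y,e^h:h\in G\cap Y_{k-1}]$. Each element of $Y_j$ is algebraic over $x$, $y$ and the exponentials of finitely many elements of $Y_{j-1}$. By descending through the levels, we can therefore extend any finite subset of $Y_k$ to a closed set.

Let $G$ be closed, and consider the $|G|+L-k-1$ functions
\begin{equation}\label{eq:list1}
\rho g\quad(g\in G),\qquad s_{k+2},\dots,s_L.
\end{equation}
They are linearly independent over $\Q$ modulo constants. Indeed, $\rho E_k$ contains $z_1,\dots,z_{k+1}$, so ($H_k$) and (Z1) make $s_{k+2},\dots,s_L$ algebraically independent over $\rho E_k$. A linear relation could thus involve only the $\rho g$, and injectivity on $E_k$ excludes that. By Theorem~\ref{thm:ax}, the functions \eqref{eq:list1} and their exponentials have transcendence degree at least $|G|+L-k$.

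We claim that all of them are algebraic over the field generated by the $|G|+L-k$ functions
\begin{equation}\label{eq:list2}
\rho x,\quad\rho y,\quad\rho e^g\ \ (g\in G),\quad z_{k+3},\dots,z_L.
\end{equation}
For $\rho g$ this follows from closedness and ($*$), since $R_{k-1}\subseteq E_k$. Closedness also gives it for $e^{s_1},\dots,e^{s_{k+1}}$, and so for $z_1,\dots,z_{k+2}$ by (Z2). Hence it holds for all of $z_1,\dots,z_{L+1}$. By (Z1) and (Z2), it then holds for all $s_i$ and $e^{s_i}$ with $i\le L$. This proves the claim.

Comparing the two counts shows that the functions \eqref{eq:list2} are algebraically independent. Since $G$ can include any finite subset of $Y_k$, the map $\rho$ is injective on $R_k$, and $z_{k+3},\dots,z_L$ are independent over $\rho R_k$. As $E_{k+1}$ is algebraic over $R_k$, observation ($*$) gives ($H_{k+1}$).
\end{proof}

\subsection{Expansion for long strings}

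Let $m$ be the modulus of the expression. Consider the strings $\mathtt a^{mi}\mathtt b^{mj}\mathtt c^{ml}$, and put $\delta=1/n'$. Their triples $(x,y,\delta)$ accumulate at every point of $\Delta\times\{0\}$. For each residue $r$, their counts are
\[ n_{(\mathtt a,r)}=\frac x{m\delta},\qquad n_{(\mathtt b,r)}=\frac y{m\delta},\qquad n_{(\mathtt c,r)}=\frac{1-x-y-\delta}{m\delta}. \]
Substituting these makes every expression a function of real variables $(x,y)\in\Delta$ and $\delta>0$.

Call an analytic function $h$ on $U\times(-\delta_0,\delta_0)$ \emph{$k$-good} if its Taylor coefficients $h_0,h_1,\dots$ with respect to $\delta$ at $0$ lie in $E_k$.

\begin{lemma}\label{lem:expand}
Let $t$ have height at most $k\le L-1$. Every box contains a box $U$ such that, for some $\delta_0>0$, on $U\times(0,\delta_0)$ either $t=0$ identically, or $t=\delta^jh$ with $j\in\mathbb Z$ and $h$ a $k$-good function that has no zeros on $U\times(-\delta_0,\delta_0)$.
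\end{lemma}

\begin{proof}
It suffices to obtain $t=\delta^jh$ with $h$ merely $k$-good. If all the coefficients of $h$ vanish, then $h=0$ by analyticity. Otherwise, factor out a power of $\delta$ so that $h_0\ne0$. By Lemma~\ref{lem:generic}, $h_0$ is nonzero at some point of $\Gamma\cap U$. Shrink $U$ around that point, and decrease $\delta_0$.

The conclusion survives further shrinking. So we can use induction on $t$ and assume that the conclusion holds for the immediate subexpressions on a common box. Constants, counts, sums and products are immediate.

\emph{Division.} If the divisor is zero, so is the quotient. Otherwise the divisor is $\delta^jh$ with $h$ nowhere zero. The coefficients of $1/h$ are polynomials in the $h_i$ and $1/h_0$, so they lie in $E_k$.

\emph{Norm.} Unless both arguments are zero, $t_1^2+t_2^2=\delta^{2j}h$ with $h$ positive and $k$-good, where $j$ is the least exponent of a nonzero argument. The norm is $\delta^j\sqrt h$. The coefficients of $\sqrt h$ are polynomials in the $h_i$ and $h_0^{\pm1/2}$, so they lie in $E_k$.

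\emph{Exponential.} A zero argument gives the constant $1$. Otherwise the argument is $g=\delta^jh$, with $h$ nowhere zero and $(k-1)$-good. It is bounded on strings, whose triples accumulate on $U\times\{0\}$, so $j\ge0$. Hence $g$ is $(k-1)$-good. The coefficients of $e^g$ are $e^{g_0}$ times polynomials in the $g_i$, so they lie in $E_k$.
\end{proof}

By Lemma~\ref{lem:expand}, an expression of height at most $L-1$ has constant sign on some set $U\times(0,\delta_0)$. The box $U$ has nonempty open parts both above and below $\Gamma$. So this set contains triples of strings inside $\Lambda_{L+1}$ and of strings outside it. This proves Proposition~\ref{prop:height}. \qed

\section{Proof of Theorem~\ref{thm:regular}}
\label{app:regular}

For (2)$\Rightarrow$(3), note that for $0\le r<m$, the condition $n\equiv r\pmod m$ is the linear equation $n=mx+r$, where $x$ counts the positions divisible by $m$. The implication (3)$\Rightarrow$(1) is due to \citet{ccp}, and also follows from Theorem~\ref{thm:lower}.

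Assume (1), and let $m$ be a period. By Lemma~\ref{lem:height} the logit is an expression, so membership in $\Lambda$ depends only on the counts $n_\tau$. Call a string of length $m$ a \emph{block}. Prepending a block does not change the types of the existing positions.

Fix a block $u$ and a string $v$. The counts of $u^iv$ are affine functions of $i$. Substitute $i=1/\delta$ and repeat the induction of Lemma~\ref{lem:expand} with $\delta$ as the only variable. The coefficients are now real numbers, so Lemma~\ref{lem:generic} is not needed. For small $\delta>0$, the logit is either zero or $\delta^jh(\delta)$ with $h$ analytic at $0$ and $h(0)\ne0$. Thus membership of $u^iv$ in $\Lambda$ is eventually constant in $i$. (This already excludes $\mathsf{PARITY}$: take $u=\mathtt{10}^{m-1}$.)

Let $\theta$ be the number of states of a deterministic automaton for $\Lambda$. Membership of $u^iv$ is periodic for $i\ge\theta$, so it is constant for $i\ge\theta$.

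Call a type in $T_+$ \emph{frequent} in $w$ if it occurs at least $\theta$ times. If all $m$ types in a block $u$ are frequent in $w$, then $w$ has the same counts as $u^\theta v$ for some $v$. Consequently,
\begin{equation}\label{eq:pump}
w\in\Lambda\iff uw\in\Lambda.
\end{equation}

Let $N=\theta m|\Sigma|$. Suppose that $w$ and $w'$ have the same length modulo $m$ and the same values $\min(n_\tau,N)$. We show that they agree on membership in $\Lambda$, which gives (2). If either string is shorter than $N$, their counts are equal and we are done.

Otherwise each residue has a frequent type. The two strings have the same frequent types, and equal counts of all other types. Prepend blocks of frequent types to $w$ until the result $w''$ has at least as many positions of each type as $w'$. The difference between the counts of $w''$ and $w'$ is nonnegative and supported on frequent types. It has the same total in every residue, because the lengths are congruent. So $w''$ has the same counts as a string obtained by prepending blocks of frequent types to $w'$. By \eqref{eq:pump}, the strings $w$, $w''$ and $w'$ agree on membership. \qed

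\section{Proof of Theorem~\ref{thm:unnorm}}
\label{app:unnorm}

The field $\K$ contains $\sqrt d$ and all values of the positional encoding. The head output \eqref{eq:types} is $\sum_\tau\pi_\tau((s_{\sigma\tau'})_{\tau'\in T})\,W^{(V)}A_\tau$. By induction on layers, all coordinates of the $A_\tau$, and hence the logit, lie in $\mathcal G_m$ for a period $m$.

Conversely, let $\C$ be the set of functions $g$ such that some unnormalized encoder over $\K$ with period $m$ has an output coordinate equal to $g(w)$ at every position. These functions are bounded, as in Lemma~\ref{lem:height}. Unnormalized encoders can be run side by side on disjoint coordinates, with their queries rescaled for the new width. Further layers can apply any ReLU network, writing into fresh coordinates. So $\C$ is a $\K$-vector space that contains $1$ and is closed under $g\mapsto g^+$. As in \eqref{eq:bump}, we may also assume that each position $p$ holds $\ev_{\tau(p)}$.

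Let $h\in\C$ and $g=(g_\sigma)_{\sigma\in T}\in\C^T$. Use \eqref{eq:gate} to compute $h\,\ind{\tau(p)=\tau}$ at each position. A head with this value, query $\sqrt d\,g$ and key $\ev_{\tau(p)}$ outputs $\pi_\tau(g)\,h$ at every position.

Now let $S=\{f\mid f\C\subseteq\C\}$. This is a $\K$-algebra, and $S\subseteq\C$ because $1\in\C$. By the previous paragraph, $S$ is closed under the operations $\pi_\tau$. It is also closed under $f\mapsto f^+$, since
\[ f^+h=(f\,h^+)^+-(f\,(-h)^+)^+. \]
Therefore $\mathcal G_m\subseteq S\subseteq\C$, and every element of $\mathcal G_m$ is the logit of a classifier. \qed

\end{document}
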